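# The Label Complexity of Metric Elicitation from Classifier Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

If a user compares classifiers by their performance on the population, how much labeled data is needed to recover her metric? Existing guarantees treat sampling error as oracle noise. To reach error $\epsilon$ with classifiers of Natarajan dimension $d$, they require a number of labels that scales as $d/\epsilon^4$ for linear metrics and $d/\epsilon^8$ for quadratic metrics.

We show that the optimal number for linear metrics is $\tilde\Theta\big((d+\epsilon^{-2})/\rho^2\big)$, where $\rho$ is the radius of a sphere of feasible predictive rates. The lower bound holds even with unlimited noiseless comparisons and unlimited unlabeled data. The upper bound is a reduction that applies to polynomial metrics of every fixed degree.

We also exhibit an exception. Group-fair metrics with absolute-value penalties can be elicited to any accuracy from a number of labels that does not depend on $\epsilon$. With squared penalties, the $\epsilon^{-2}$ lower bound returns.

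## 1 Introduction

*A user tells us which of two deployed classifiers she prefers. How many labels does it take to find out why?* Metric Elicitation (ME), developed in Hiranandani's thesis [1], recovers a performance metric from such preferences. The thesis allows queries that display two confusion matrices, and queries that compare two classifiers directly, for instance by an A/B test.

With finite data, these two kinds of query differ. A displayed matrix is known to both parties. In an A/B test, users react to the true error rates, while the learner has only estimates of them. A strong preference may mean that an error is costly, or that it occurs more often than the learner thinks.

The thesis handles this by drawing enough labels to push all estimation errors below the oracle's noise level $\epsilon_\Omega$. This takes $O(d\log k/\epsilon_\Omega^2)$ labels for $k$ classes [1, Corollary D.1]. Combining this with its elicitation guarantees [1, Theorems 4.2, 5.1 and 6.1] gives the middle column below. The table omits logarithms and takes $d\ge 8k$.

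| Metric | Labels required in [1] | This paper |
|---|---|---|
| Linear | $dk^4/(\rho^2\epsilon^4)$ | $(d+\epsilon^{-2})/\rho^2$, optimal for $k\geq3$ |
| Quadratic | $dk^{24}/\epsilon^8$ | $(d+\epsilon^{-2})/\rho^2$ to reduce to known rates |
| Fair, absolute penalties | grows polynomially in $1/\epsilon$ | independent of $\epsilon$ |

**Contributions.**

- We prove lower bounds of $\Omega(1/(\rho^2\epsilon^2))$ and $\Omega(d/(\rho^2\log k))$ labels that no number of comparisons can reduce (Theorems 2 and 3).
- We match them up to logarithms (Theorem 1). We choose the queries so that all sampling error takes the form of one linear change of coordinates, which adds no noise to the oracle's answers.
- We show that the fair metrics of [1, Chapter 5] escape the first lower bound, with the same order of comparisons as in [1] (Theorem 4). The kinks of their penalties let us measure true rates through comparisons.

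All proofs are in the appendices.

**Notation.** We write $e_i$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Background

Let $P_1,\dots,P_k$ be the class-conditional distributions on $\mathcal X$. A randomized classifier $h$ maps each $x$ to a distribution on $[k]$. Its *rate matrix* is $R(h)_{ij}=\mathbb E_{P_i}h_j$. The uniformly random classifier has rates $O=\mathbf 1\mathbf 1^\top/k$.

The difference $R(h)-O$ lies in the space $\mathcal T$ of $k\times k$ matrices with zero row sums. As in [1], we use the $q=k^2-k$ off-diagonal entries as coordinates on $\mathcal T$. The norm $\|\Delta\|$ and inner product $\langle a,\Delta\rangle$ on $\mathcal T$ refer to these coordinates. By Cauchy–Schwarz, every $\Delta\in\mathcal T$ satisfies

$$\|\operatorname{diag}\Delta\|_2\le\sqrt{k-1}\,\|\Delta\|,\qquad \|\text{any row or column of }\Delta\|_1\le 2\sqrt{k-1}\,\|\Delta\|. \tag{1}$$

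The learner has a class $\mathcal H$ of deterministic classifiers, of Natarajan dimension at most $d$, with the usual measurability conditions. The multiclass procedures of [1] query inside a sphere of feasible rates, and we assume that such a sphere exists.

**Assumption 1 (Sphere).** For every $\Delta\in\mathcal T$ with $\|\Delta\|\le\rho$, some $h\in\operatorname{conv}\mathcal H$ has $R(h)=O+\Delta$.

The learner knows $\rho$, but does not know which classifiers realize the sphere.

### 2.1 Performance Metrics

A *polynomial metric* of degree $p$ has the form

$$\phi(O+\Delta)=\text{const}+\sum_{r=1}^p A_r[\Delta,\dots,\Delta],$$

where each $A_r$ is a symmetric tensor. Put $\|\phi\|^2=\sum_r\|A_r\|_F^2$. Since scale does not affect preferences, the error of an estimate $\hat\phi$ is $\big\|\hat\phi/\|\hat\phi\|-\phi/\|\phi\|\big\|$. For linear metrics, this is the distance between unit cost vectors used in [1].

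With $m\ge2$ sensitive groups, each group has its own distributions, classifier and rates $R^g$. The *fair metric* of [1, Definition 5.1] can be written as

$$\Psi(R^{1:m})=\sum_g\langle\alpha^g,R^g\rangle+\sum_{u<v}\langle\beta^{uv},|R^u-R^v|\rangle .$$

All weights are nonnegative and off-diagonal, and we set $\beta^{vu}=\beta^{uv}$. In the notation of [1], the targets are $\alpha:=\sum_g\alpha^g=(1-\lambda)\mathbf a$ and $\beta^{uv}=\lambda\mathbf b^{uv}$. They are normalized by

$$\|\alpha\|+\sum_{u<v}\|\beta^{uv}\|=1. \tag{2}$$

The *fair quadratic metric* of [1, Chapter 6] replaces each penalty by a positive semidefinite quadratic form in $R^u-R^v$.

### 2.2 Problem Setup

**Definition 1 (Oracle query).** Given any two randomized classifiers $h,h'$, the oracle reports whether $\phi(R(h))>\phi(R(h'))$. With feedback noise $\epsilon_\Omega$, it may answer arbitrarily when the two values differ by less than $\epsilon_\Omega$.

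A labeled sample of size $n$ consists of $N=n/k$ independent examples from each class.

**Definition 2 (Label complexity).** Let $n^*(k,d,\rho,\epsilon)$ be the least $n$ such that, for every $\mathcal H$, some procedure has the following guarantee. It uses $n$ labeled examples and any number of noiseless queries. For all distributions satisfying Assumption 1 and every nonzero linear metric with nonnegative costs, its error is at most $\epsilon$ with probability at least $2/3$.

## 3 Geometry of the Feasible Rates

Write $\mu(f)=(\mathbb E_{P_i}f)_{i\in[k]}$ and $t=\rho\sqrt{k-1}$. Our algorithms use only $k$ points of the sphere. Each supplies a weak detector for one class.

**Proposition 1 (Detectors).** Under Assumption 1, $t\le 1/k$. Moreover, for each $l\in[k]$, some $f\in\operatorname{conv}\{\mathbb 1[h=l]:h\in\mathcal H\}$ has $\mu(f)=\mathbf 1/k+te_l$.

In particular, $\rho\le\sqrt2\,k^{-3/2}$ always holds.

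Our lower bounds need distributions that carry little information but still have a large sphere. For $K\in[-1,1]^{k\times k}$, define distributions on $\mathcal X_0=[k]\times\{+,-\}$ by

$$P^K_i(l,\pm)=\frac{1\pm K_{il}}{2k}.$$

**Proposition 2 (Feasible rates).** Suppose every row and column of $\Theta\in\mathcal T$ has $\ell_1$-norm at most $1$. Then some classifier on $\mathcal X_0$ has rates $O+K\Theta/k$ under $P^K$.

## 4 Metric Elicitation

### 4.1 Eliciting Polynomial Metrics

If a separate classifier is fitted for each query, the resulting errors need not have any structure. We instead build all queries linearly from the same $k$ detectors.

> **Algorithm 1 (Calibrated sphere).** The input is three independent labeled batches of size $n$.
>
> 1. Keep one member of $\mathcal H$ for each way in which $\mathcal H$ labels the first batch. Call this finite class $\mathcal H_0$.
> 2. For each $l$, choose $f_l\in\operatorname{conv}\{\mathbb 1[h=l]:h\in\mathcal H_0\}$ to minimize $\|\hat\mu(f)-\mathbf 1/k-te_l\|_2$, where $\hat\mu$ is computed on the second batch. Set $s_l=(f_l-1/k)/t$.
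> 3. Let $\hat G_{il}$ be the average of $s_l$ over class $i$ in the third batch.
> 4. For $\Delta\in\mathcal T$ with $\|\Delta\|\le\rho/(4k)$, output $h_\Delta=h[\hat G^{-1}\Delta]$, where $h[\Theta](x)=\mathbf 1/k+\Theta^\top s(x)$.

Let $G_{il}=\mathbb E_{P_i}s_l$. Since $|s_l|\le1/t$, the function $h[\Theta]$ is a valid classifier whenever all columns of $\Theta\in\mathcal T$ have $\ell_1$-norm at most $t/k$. Its rates are $O+G\Theta$. Hence

$$R(h_\Delta)=O+M\Delta,\qquad M=G\hat G^{-1}. \tag{3}$$

Comparing $h_\Delta$ with $h_{\Delta'}$ is therefore exactly the same as showing the matrices $O+\Delta$ and $O+\Delta'$ to an oracle with metric

$$\phi_M(O+\Delta):=\phi(O+M\Delta).$$

This metric has the same degree as $\phi$. Any procedure designed for known rates can be run on it, with unchanged feedback noise.

### 4.2 Eliciting Fair Metrics

For a fair metric, comparisons can replace the third batch. Define

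$$V(\Delta^{1:m})=\sum_g\langle\alpha^g,\Delta^g\rangle+\sum_{u<v}\langle\beta^{uv},|\Delta^u-\Delta^v|\rangle.$$

For $\sigma\ge0$, moving the group rates from $O$ to $O+\sigma\Delta^g$ changes $\Psi$ by $\sigma V(\Delta^{1:m})$. The function $V$ has kinks where *true* rates coincide, and the locations of these kinks determine $G$.

**Assumption 2.** There is a known $\gamma>0$ such that, for each group $g$, every off-diagonal entry of $\beta^g:=\sum_{v\ne g}\beta^{gv}$ is at least $\gamma$.

Let $E^{ij}=e_i(e_j-e_i)^\top$, for $i\ne j$, be the coordinate vectors of $\mathcal T$, and let $U=\sum_{i\ne j}E^{ij}$. Put $\sigma_0=t/(3k^2)$ and $\sigma=\gamma\sigma_0/4$. In the queries below, any group not mentioned uses the uniformly random classifier.

> **Algorithm 2 (Fair elicitation).**
>
> 1. Run lines 1–2 of Algorithm 1 in each group. Set $s_0\equiv1$.
> 2. To *measure* a tuple of classifiers, compare it with $h[\sigma'U]$ in group 1. Bisect over $\sigma'\in[0,\sigma_0]$ for indifference, and return $\sigma'/\sigma$.
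> 3. For each group and each class $i$, fix some $j\ne i$. For $z=(z_0,\dots,z_k)$, let $F(z)$ be the measurement when that group uses
> $$x\mapsto h[\sigma(U-E^{ij})](x)+\sigma\Big(\sum_{l=0}^kz_ls_l(x)\Big)(e_j-e_i).$$
> With $z^\pm=\pm\frac{\gamma}{16}e_0$, compute for $l=0,\dots,k$
> $$J_l=\big[F(z^++\tfrac{\gamma}{64}e_l)-F(z^+)\big]-\big[F(z^-+\tfrac{\gamma}{64}e_l)-F(z^-)\big].$$
> Set $\tilde G_{il}=J_l/J_0$ for that group and $l\in[k]$.
> 4. For $i\neq j$ and a set $S$ of groups, let $F_{ij}(S)$ be the measurement when each group in $S$ uses its own $h[\sigma\tilde G^{-1}E^{ij}]$. Set
> $$\hat\alpha_{ij}=F_{ij}([m]),\qquad \hat\beta^{uv}_{ij}=\tfrac12\big(F_{ij}(\{u\})+F_{ij}(\{v\})-F_{ij}(\{u,v\})\big).$$
> Rescale these estimates to satisfy (2).

## 5 Guarantees

### 5.1 Upper Bound

**Theorem 1.** Suppose Assumption 1 holds. Fix $\epsilon\in(0,1)$ and a metric $\phi$ of degree at most $p$, and let

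$$n\ge Cp^2\,\frac{d\log n+k+\epsilon^{-2}}{\rho^2}.$$

With probability at least $0.9$, Algorithm 1 outputs valid classifiers satisfying (3), and $\|\phi_M-\phi\|\le\epsilon\|\phi\|$.

The capacity and accuracy terms add, whereas in [1] they multiply. The number of coefficients of the metric does not appear.

A linear $\phi_M$ can then be recovered with $O(q\log(q/\epsilon))$ noiseless comparisons: find the signs of its coefficients, find the largest in magnitude, and bisect for each ratio. For $p\ge2$, Theorem 1 is a reduction. Any identifiability condition needed for elicitation with known rates must hold for $\phi_M$.

### 5.2 Lower Bounds

In the next two theorems, $\rho\le k^{-3/2}/32$ and $\epsilon\le1/20$. By Proposition 1, this covers the possible range of $\rho$ up to a constant. Both theorems hold even if the learner is given the marginal distribution $\frac1k\sum_iP_i$.

**Theorem 2 (Accuracy).** If $k\ge2$ and $d\ge2k$, then $n^*\ge c/(\rho^2\epsilon^2)$. The same number of labels is needed to estimate, to error $\epsilon$:

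- the direction of the gradient at $O$ of a quadratic metric with nonzero quadratic part;
- the unit misclassification-cost vector of a fair quadratic metric with trade-off $\lambda\in(0,1)$, counting labels over all groups.

The proof mixes two classes slightly and adjusts the metric to compensate. No comparison can detect the change.

**Theorem 3 (Capacity).** If $k\ge3$ and $d\ge8k$, then $n^*\ge cd/(\rho^2\log k)$.

Here the proof hides a feature that the oracle does not care about, but that the learner needs in order to tell which classes the oracle does care about.

**Corollary 1.** Under the conditions of Theorem 3,

$$c\,\frac{d/\log k+\epsilon^{-2}}{\rho^2}\ \le\ n^*\ \le\ C\,\frac{d\log\big(d/(\rho\epsilon)\big)+\epsilon^{-2}}{\rho^2}.$$

The upper bound uses only $O(k^2\log(k/\epsilon))$ comparisons.

### 5.3 Fair Metrics

**Theorem 4.** Suppose Assumption 1 holds in every group and Assumption 2 holds. Give Algorithm 2 two batches per group, each of size

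$$n\ge C\,\frac{k\,(d\log n+k+\log m)}{\gamma^2\rho^2}.$$

With probability at least $0.9$, the following holds for all $\epsilon\in(0,1)$ simultaneously. If $\epsilon_\Omega\le\rho\epsilon\,(\gamma/(mk))^C$, then after $O\big(m^2k^2\log\frac{mk}{\gamma\epsilon}\big)$ comparisons,

$$\|\hat\alpha-\alpha\|+\sum_{u<v}\|\hat\beta^{uv}-\beta^{uv}\|\le\epsilon .$$

With a noiseless oracle, one fixed labeled sample therefore supports arbitrary accuracy. Theorem 2 shows that this is impossible for squared penalties. It also shows that Assumption 2 cannot simply be dropped, since the metric is linear when all penalties vanish.

## 6 Related Work

The closest work is the thesis [1], together with the papers on fair and quadratic elicitation that it incorporates [2, 3]. The framework, the metric families and the use of an enclosed sphere come from there. Its lower bounds count comparisons. We know of no earlier lower bound on labels for ME.

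Devic et al. [4] give finite-sample guarantees for diagonal linear metrics when the metric can be evaluated on a labeled sample. Work on learning utilities from comparisons, such as [5], takes the features of the alternatives as known. Comparisons between *examples* can save labels when the goal is a classifier [6]. Our goal is the metric, and our lower bounds allow unlimited comparisons between classifiers.

Several of our tools are borrowed:

- Compensating for mixed labels by a linear change of costs underlies learning with label noise [7, 8]. Theorem 2 uses this identity as an obstruction.
- Inverting a $k\times k$ matrix estimated on held-out data follows black-box shift estimation [9] and split-sample instrumental variables [10].
- Recovering a hyperplane from the jump in a gradient is familiar from the extraction of ReLU networks [11].
- Theorems 2 and 3 use the standard two-point and chi-squared mixture methods [12].

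The new parts are the matching label bounds, the hard instances containing a sphere, and the separation between absolute and squared fairness penalties.

## 7 Concluding Remarks and Future Work

We determined, up to logarithms, how many labels are needed to elicit a linear metric from classifier comparisons. Some questions remain.

- **Scope.** The lower bounds concern oracles that respond to population performance. They do not apply when the user judges displayed matrices.
- **Remaining gaps.** Theorem 3 needs $k\ge3$ and uses a low-rank cost matrix, so particular metrics may be easier. We do not claim that the dependence of Theorem 4 on $k$, $d$ or $\gamma$ is optimal.
- **Noise and computation.** Algorithm 1 shrinks the sphere by a factor $4k$, comparable to the factor $k$ in the sphere-finding guarantee of [1]. Its classifiers are built from members of $\mathcal H$ but need not lie in $\operatorname{conv}\mathcal H$. We make no claim about running time.

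## Appendix A: Proofs of Section 3

**Proof of Proposition 1.** Let $\Delta$ vanish outside row $l$. In that row, put $t$ on the diagonal and $-t/(k-1)$ elsewhere. Then $\Delta\in\mathcal T$ and $\|\Delta\|=\rho$. Feasibility of $O-\Delta$ gives $1/k-t\ge0$. If $h\in\operatorname{conv}\mathcal H$ realizes $O+\Delta$, then $f=h_l$ has the required means. ∎

**Proof of Proposition 2.** There is a doubly stochastic matrix $Q\ge|\Theta|$. Indeed, let $r_i$ and $c_j$ be the amounts by which the row and column sums of $|\Theta|$ fall short of $1$. They have a common total $T$. If $T>0$, add $r_ic_j/T$ to entry $(i,j)$ of $|\Theta|$.

Define $h_j(l,\pm)=Q_{lj}\pm\Theta_{lj}$. These numbers are nonnegative and sum to $1$ over $j$. Finally,

$$R(h)_{ij}=\frac1{2k}\sum_{l,\pm}(1\pm K_{il})(Q_{lj}\pm\Theta_{lj})=\frac1k+\frac{(K\Theta)_{ij}}k. \qquad ∎$$

## Appendix B: Proofs of Section 5

### B.1 Proof of Theorem 1

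We use Bernstein's inequality and two standard facts.

- **Natarajan's lemma** [13, Lemma 29.4]. The class $\mathcal H$ labels any $n\geq 2$ points in at most $n^dk^{2d}$ ways.
- **The net theorem** [14]. Consider a family of sets with growth function $\Gamma$, and let $N\ge8/\theta$. The probability that $N$ independent points miss some member of probability greater than $\theta$ is at most $2\Gamma(2N)2^{-\theta N/2}$.

**Lemma 1.** Let $\eta,\delta\in(0,1)$ and $D=d\log n+k+\log(1/\delta)$. Suppose $n\ge CD/(\eta\rho)^2$. With probability at least $1-\delta$, all columns of $G-I$ and of $\hat G-G$ have $\ell_2$-norm at most $\eta/\sqrt{k-1}$.

*Proof.* For a given $l$, write $\operatorname{err}(f)=\|\mu(f)-\mathbf 1/k-te_l\|_2$.

*Step 1: the finite class contains a good detector.* Apply the net theorem to the sets $\{h\ne h'\}$, separately for each class. With probability $1-\delta/3$, any two members of $\mathcal H$ that agree on the first batch disagree with probability at most $CD/N$ under every $P_i$.

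Replace each component of the detector in Proposition 1 by its representative in $\mathcal H_0$. Using $k^{3/2}\rho\le\sqrt2$, the resulting function $f^\circ$ satisfies

$$\operatorname{err}(f^\circ)\le C\sqrt k\,D/N\le CD/(\rho n).$$

*Step 2: uniform deviations.* Fix a unit vector $v$ and an indicator $f=\mathbb 1[h=l]$ with $h\in\mathcal H_0$. On a fresh batch, $v^\top(\hat\mu(f)-\mu(f))$ is a sum of independent centered terms bounded by $1/N$. Its variance is at most $\sum_iv_i^2\mu_i(f)/N$.

There are at most $kn^{3d}$ such indicators, and the unit sphere has a $1/2$-net of size at most $5^k$. By Bernstein's inequality and a union bound, with probability $1-\delta/3$,

$$|v^\top(\hat\mu(f)-\mu(f))|\le C\sqrt{\frac{D\sum_iv_i^2\mu_i(f)}N}+\frac{CD}N$$

for all these indicators and all $v$ in the net. The left side is convex in $f$ and the right side is concave. The bound therefore extends to convex combinations.

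Now maximize over the net and use $\|\mu(f)\|_\infty\le2/k+\operatorname{err}(f)$. The AM–GM inequality gives

$$\|\hat\mu(f)-\mu(f)\|_2\le\tfrac12\operatorname{err}(f)+\zeta,\qquad \zeta=C\big(\sqrt{D/n}+kD/n\big). \tag{4}$$

We apply this to both the second and the third batch.

*Step 3: conclusion.* By (4) and the minimality of $f_l$,

$$\tfrac12\operatorname{err}(f_l)-\zeta\le\tfrac32\operatorname{err}(f^\circ)+\zeta .$$

Since $k\le1/\rho$, the assumed sample size gives $\operatorname{err}(f^\circ)\le\eta\rho/7$ and $\zeta\le\eta\rho/7$. Hence $\operatorname{err}(f_l)\le\eta\rho$. By (4), the third batch estimates $\mu(f_l)$ to within $\eta\rho$ as well. Dividing by $t$ proves the lemma. ∎

**Proof of Theorem 1.** Apply Lemma 1 with $\eta=1/(12p)$ and $\delta=0.05$. Write $Z=\hat G-G$.

*Operator bounds.* Suppose all columns of a matrix $B$ have norm at most $\eta/\sqrt{k-1}$. Split $\Delta\in\mathcal T$ into its off-diagonal and diagonal parts. By (1),

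$$\|B\Delta\|\le\|B\|_F\|\Delta\|+\frac{\eta}{\sqrt{k-1}}\|\operatorname{diag}\Delta\|_2\le3\eta\|\Delta\|.$$

Thus left multiplication by $\hat G-I$ has norm at most $1/2$ on $\mathcal T$. It follows that $\hat G$ is invertible and that $\hat G^{-1}$ acts with norm at most $2$. Also, $M=I-Z\hat G^{-1}$ acts with norm at most $1+1/(2p)$.

If $\|\Delta\|\le\rho/(4k)$, then $\|\hat G^{-1}\Delta\|\le\rho/(2k)$. By (1), the columns of $\hat G^{-1}\Delta$ have $\ell_1$-norm at most $t/k$. So $h_\Delta$ is valid and (3) holds.

*The effect on a fixed linear functional.* Condition on the first two batches, and suppose the bound on $G-I$ holds. Then $f_l\in[0,1]$ has mean at most $3/k$ under every class. The rows of $Z$ are independent and centered, and

$$\mathbb EZ_{il}^2\le\frac3{kt^2N}=\frac3{(k-1)n\rho^2}.$$

Represent a linear functional on $\mathcal T$ by a matrix $a$ with zero diagonal. Let $Z^*a$ represent the functional $\Delta\mapsto\langle a,Z\Delta\rangle$. Substituting $\Delta_{ll}=-\sum_{j\ne l}\Delta_{lj}$ gives

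$$(Z^*a)_{lj}=\sum_iZ_{il}(a_{ij}-a_{il}).$$

Since $\sum_{l,j}(a_{ij}-a_{il})^2\le2k\sum_ja_{ij}^2$, independence of the rows yields

$$\mathbb E\|Z^*a\|^2\le\frac{12\|a\|^2}{n\rho^2}. \tag{5}$$

*The effect on a polynomial.* Let $Y^2$ be the sum, over $r$, of the squared norms of the tensors obtained by applying $Z^*$ to one slot of $A_r$. By symmetry, the choice of slot is irrelevant. Applying (5) to each fiber gives $\mathbb EY^2\le12\|\phi\|^2/(n\rho^2)$. By Markov's inequality, $Y\le16\|\phi\|/(\rho\sqrt n)$ with probability at least $0.95$.

The tensors of $\phi_M$ arise by applying the adjoint $M^*=I-(\hat G^{-1})^*Z^*$ to every slot. Changing one slot at a time gives

$$\|\phi_M-\phi\|\le 2p\Big(1+\frac1{2p}\Big)^{p}Y\le\frac{64p\,\|\phi\|}{\rho\sqrt n}\le\epsilon\|\phi\|. \qquad ∎$$

### B.2 Proof of Theorem 2

Let $\mathcal H$ contain all deterministic classifiers on $\mathcal X_0$. Its Natarajan dimension is $2k$. Set

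$$\kappa=4k^{3/2}\rho\le\tfrac18,\qquad \delta=\frac{4\epsilon}{\sqrt{k-1}}\le\tfrac15,\qquad v=e_1-e_2,\qquad W=I+\delta vv^\top.$$

Then $W^{-1}=I-\theta vv^\top$ with $\theta=\delta/(1+2\delta)$. This doubly stochastic matrix swaps classes 1 and 2 with probability $\theta$.

For any metric $\phi$, consider two instances:

- distributions $P=P^{\kappa I}$ with metric $\phi$;
- distributions $P'=P^{\kappa W^{-1}}$ with metric $\phi'(R)=\phi(WR)$.

*Both contain the sphere.* Let $\|\Delta\|\le\rho$. Multiplication by $W$ increases the largest row or column $\ell_1$-norm by a factor of at most $1+2\delta\le2$. By (1), Proposition 2 applies to $\Theta=k\Delta/\kappa$ in the first instance and to $\Theta=kW\Delta/\kappa$ in the second. In both cases it gives rates $O+\Delta$.

*The oracles and marginals coincide.* We have $P'_i=\sum_j(W^{-1})_{ij}P_j$, so the marginals agree. Every classifier has $R'(h)=W^{-1}R(h)$, and hence $\phi'(R'(h))=\phi(R(h))$.

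*The samples are close.* Only classes 1 and 2 change. For each, $P'_i-P_i$ has magnitude $\theta\kappa/(2k)$ on four points and vanishes elsewhere. Since $P_i\ge1/(4k)$ pointwise, $\chi^2(P'_i\|P_i)\le4\delta^2\kappa^2/k$. The KL divergence between the two labeled samples is therefore at most

$$2N\cdot\frac{4\delta^2\kappa^2}k\le4096\,n\rho^2\epsilon^2.$$

*The metrics are far apart.* Take $\phi(R)=R_{12}$. Then

$$\phi'(R)=(1+\delta)R_{12}+\delta\sum_{j\ne2}R_{2j}-\delta .$$

Both cost vectors are nonnegative. The angle between them has tangent $4\epsilon/(1+\delta)\in[10\epsilon/3,\,1/5]$, so their normalized distance exceeds $2\epsilon$.

A procedure that succeeds on both instances thus forces total variation distance at least $1/3$ between the samples. Pinsker's inequality gives $4096\,n\rho^2\epsilon^2\ge2/9$, as required.

For quadratic metrics, add any quadratic form in $R-O$ to $\phi$. Since $WO=O$, the two gradients at $O$ are still the vectors above.

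For fair quadratic metrics, give all groups equal prevalence and the same distributions, and apply $W$ in every group. Positive semidefinite forms in $R^u-R^v$ remain such forms, and the misclassification costs change as above. After renormalization, both metrics belong to the family. The KL bound is unchanged, with $n$ counting all labels. ∎

### B.3 Proof of Theorem 3

*The metrics.* Let $b=\lfloor k/3\rfloor$. Choose disjoint sets $B_1,B_2,B_3\subseteq[k]$ of size $b$, with indicator vectors $\mathbf 1_1,\mathbf 1_2,\mathbf 1_3$. Put $J=[k]\setminus(B_1\cup B_2)$ and

$$\omega=\mathbf 1_1-\mathbf 1_3,\qquad \omega'=\mathbf 1_2-\mathbf 1_3,\qquad \phi(R)=\omega^\top R\,\mathbf 1_J,\qquad \phi'(R)=\omega'^\top R\,\mathbf 1_J.$$

Up to a constant, $\phi$ charges $1$ for predicting inside $J$ on a class in $B_1$, and $1$ for predicting outside $J$ on a class in $B_3$. The metric $\phi'$ does the same with $B_2$ in place of $B_1$. Both cost vectors have squared norm $bk$, and their inner product is $2b^2$. Their normalized distance is therefore at least $\sqrt{2/3}>2\epsilon$.

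*The distributions.* Let $w=\omega-\omega'$, and let $\Pi$ be the orthogonal projection onto $w^\perp$. Define

$$u=\mathbf 1_1-2\cdot\mathbf 1_2+\mathbf 1_3,\qquad u'=-2\cdot\mathbf 1_1+\mathbf 1_2+\mathbf 1_3.$$

The vectors $\omega,\omega',u,u'$ are all orthogonal to $\mathbf 1$. Moreover,

$$\omega^\top u=\omega'^\top u'=0,\qquad |w^\top u|=|w^\top u'|=3b\ge k/2.$$

Set $\kappa=16k^{3/2}\rho\le1/2$ and $\xi_l=16\rho\sqrt{k/l}$ for $l\in[k]$. Let $L=2^{d-4k}$ and $\mathcal X=\mathcal X_0\sqcup\mathcal X_0^L$.

For $s\in[L]$, instance $(\phi,s)$ draws an example of class $i$ as follows.

- With probability $1/2$, draw from $P_i^{\kappa\Pi}$ on $\mathcal X_0$.
- Otherwise, draw a point of $\mathcal X_0^L$ with independent coordinates. Coordinate $s$ has law $P_i^{u\xi^\top}$, and the others are uniform.

Instance $(\phi',s)$ uses $u'$ in place of $u$. All the matrices involved have entries in $[-1,1]$.

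*The class $\mathcal H$.* Let $\mathcal H_s$ contain the classifiers that are arbitrary on $\mathcal X_0$ and depend only on coordinate $s$ on $\mathcal X_0^L$. Put $\mathcal H=\bigcup_s\mathcal H_s$.

Fix a Natarajan-shattered set, with its two witness labels at each point. A member of $\mathcal H_s$ is constant on each of $4k$ cells, so it realizes one of at most two witness patterns on each cell. Thus $\mathcal H$ realizes at most $L2^{4k}=2^d$ patterns, and its dimension is at most $d$.

*Every instance contains the sphere.* We treat $u$; the argument for $u'$ is identical. Given $\|\Delta\|\le\rho$, write

$$\Delta=\Delta_0+uy^\top,\qquad y=\frac{\Delta^\top w}{w^\top u}.$$

Then $\mathbf 1^\top y=0$, $\Delta_0\in\mathcal T$ and $\Pi\Delta_0=\Delta_0$.

The off-diagonal and diagonal parts of $\Delta$ each contribute at most $\sqrt k\rho$ to $\|\Delta^\top w\|_2$. Hence $\|y\|_2\le4\rho/\sqrt k$. Since $\|u\|_\infty=2$ and $\|u\|_1\le4k/3$, the rows and columns of $uy^\top$ have $\ell_1$-norm at most $6\sqrt k\rho$. By (1), those of $\Delta_0$ have $\ell_1$-norm at most $8\sqrt k\rho$. Proposition 2, with $\Theta=2k\Delta_0/\kappa$, gives conditional rates $O+2\Delta_0$ on the first part of $\mathcal X$.

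For the second part, order the entries of $y$ by decreasing magnitude, so that $|y_{\pi(l)}|\le\|y\|_2/\sqrt l$. Let row $l$ of $\Theta$ be

$$\frac{2k\,y_{\pi(l)}}{\xi_l}\,\big(e_{\pi(l)}-\mathbf 1/k\big)^\top.$$

The scalar factors have magnitude at most $1/2$, so all rows and columns of $\Theta$ have $\ell_1$-norm at most $1$. Also $\xi^\top\Theta=2ky^\top$. Proposition 2 gives conditional rates $O+2uy^\top$.

The combined classifier lies in $\operatorname{conv}\mathcal H_s$ and has rates $O+\Delta$.

*The oracles and marginals coincide.* In instance $(\phi,s)$, the metric value of $h$ is the integral of $\sum_{j\in J}h_j$ against the signed measure $\sum_i\omega_iP_i$. This measure vanishes on $\mathcal X_0^L$, because $\omega$ is orthogonal to both $\mathbf 1$ and $u$. On $\mathcal X_0$, it gives the point $(l,\pm)$ mass $\pm\kappa(\Pi\omega)_l/(4k)$.

The same calculation applies to $\phi'$, and $\Pi\omega=\Pi\omega'$. So all $2L$ instances have the same oracle. They also have the same marginal, since $u$ and $u'$ are orthogonal to $\mathbf 1$.

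*The samples are close.* Let $Q_0$ be the law of the sample when all $L$ coordinates are uniform. Let $Q$ be its law under $(\phi,s)$ with $s$ uniformly random. Define $Q'$ in the same way for $\phi'$.

For one example of class $i$, the likelihood ratio of $(\phi,s)$ against the uniform case is $1+\ell_{i,s}$. Here $\ell_{i,s}(x)=\pm u_i\xi_l$ if $x\in\mathcal X_0^L$ and $x_s=(l,\pm)$, and $\ell_{i,s}=0$ on $\mathcal X_0$. Under $Q_0$, these variables are centered and are uncorrelated for distinct $s$. With $H_k=\sum_{l\le k}1/l$,

$$\mathbb E\,\ell_{i,s}^2=128\,u_i^2\rho^2H_k .$$

Expanding the second moment of the mixture, and using $\|u\|_2^2\le2k$, gives

$$\chi^2(Q\|Q_0)=\frac1L\Big(\prod_i\big(1+128u_i^2\rho^2H_k\big)^N-1\Big)\le\frac{\exp(256\,n\rho^2H_k)}L .$$

The same bound holds for $Q'$.

Note that $L\ge2^{d/2}\ge2^{12}$. If $256\,n\rho^2H_k\le\frac14\ln L$, then both divergences are at most $2^{-9}$. The total variation distance between $Q$ and $Q'$ is then below $1/3$, so no procedure succeeds on all instances with probability $2/3$. Hence $n\ge cd/(\rho^2\log k)$. ∎

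### B.4 Proof of Theorem 4

Apply Lemma 1 in each group with $\eta=\gamma/(150\sqrt k)$ and $\delta=1/(10m)$. With probability at least $0.9$, every group's matrix $G$ satisfies

$$\max_{i,l}|(G-I)_{il}|\le\frac\gamma{100k}. \tag{6}$$

The rest of the proof is deterministic. By (2) and Assumption 2, the off-diagonal entries of $\alpha^g+\beta^g$ lie in $[\gamma,1]$.

*Step 1: measurements.* The columns of $U$ and of $U-E^{ij}$ have $\ell_1$-norm at most $2k$. By (6), multiplying either matrix by $G$ changes each entry by at most $\gamma/50$.

The reference classifier $h[\sigma'U]$ is valid, and it increases $\Psi$ by $\sigma'V_0$. Here $V_0=V(GU,0,\dots,0)$, with the matrix $G$ of group 1, and $V_0\in[\gamma q/2,\,2q]$.

Consider a tuple with rates $O+\sigma\Delta^g$ and value $V=V(\Delta^{1:m})\le2q$. Then $\sigma V\le\sigma_0V_0$. During the bisection, the lower endpoint is either $0$ or satisfies $\sigma'V_0\le\sigma V+\epsilon_\Omega$. The upper endpoint always satisfies $\sigma'V_0\ge\sigma V-\epsilon_\Omega$.

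Since $\sigma V_0\ge\gamma^2\rho/48$, the measurement equals $\max(V,0)/V_0$ to within $\tau$ after $O(\log\frac1{\gamma\tau})$ comparisons, provided $\epsilon_\Omega\le c\gamma^2\rho\tau$. We choose $\tau$ at the end.

*Step 2: calibration.* Fix a group $g$ and the classes $i,j$ of line 3, and put $G_{i'0}=1$ for all $i'$. Every queried $z$ has $\|z\|_1\le\gamma/8$. Each coordinate of the queried classifier differs from $1/k$ by at most $\sigma(2k+1)/t\le1/k$, so the classifier is valid. Its rates are $O+\sigma\Lambda(z)$, where

$$\Lambda(z)=G(U-E^{ij})+\Big(\sum_{l=0}^kz_lG_{\cdot l}\Big)(e_j-e_i)^\top .$$

Each entry of $\Lambda(z)$ is within $\gamma/50+\gamma/4<\gamma/3$ of the corresponding entry of $U-E^{ij}$. So $|\Lambda_{ij}(z)|<\gamma/3$, and all other off-diagonal entries lie in $[2/3,4/3]$.

The value $V$ of this query is therefore at least $2\gamma/3-\gamma/3>0$ and at most $2q$, so Step 1 applies. Moreover, on this range of $z$,

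$$V=\text{(an affine function of }z)+\beta^g_{ij}\,|\Lambda_{ij}(z)| .$$

We have $\Lambda_{ij}(z)=\Lambda_{ij}(0)+\sum_lz_lG_{il}$, with $|\Lambda_{ij}(0)|\le\gamma/50$ and $|G_{il}|\le2$. Since $\frac1{16}>\frac1{50}+\frac1{32}$, this entry is positive at $z^+$ and at $z^++\frac\gamma{64}e_l$. It is negative at the two corresponding points for $z^-$.

The affine part cancels in $J_l$, leaving

$$\Big|J_l-\frac{\gamma\beta^g_{ij}}{32V_0}\,G_{il}\Big|\le4\tau .$$

The factor multiplying $G_{il}$ is at least $\gamma^2/(64q)$, and $G_{i0}=1$. Thus, for $\tau\le c\gamma^2/q$,

$$\max_{i,l}|\tilde G_{il}-G_{il}|\le Cq\tau/\gamma^2. \tag{7}$$

*Step 3: recovering the weights.* Take $\tau\le c\gamma^2/(kq)$. By (6) and (7), $\tilde G$ is invertible and the columns of $\tilde G^{-1}$ have $\ell_1$-norm at most $2$. The classifiers in line 4 are therefore valid, and $G\tilde G^{-1}E^{ij}$ differs from $E^{ij}$ by at most $Cq\tau/\gamma^2$ in each entry.

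Changing every entry of the argument of $V$ by at most $\theta$ changes $V$ by at most $2q\theta$. At the ideal argument $\Delta^g=\mathbb 1[g\in S]\,E^{ij}$, the value is

$$V_{ij}(S)=\sum_{g\in S}\alpha^g_{ij}+\sum_{u\in S,\ v\notin S}\beta^{uv}_{ij}\in[0,1].$$

By Step 1, $F_{ij}(S)$ equals $V_{ij}(S)/V_0$ to within $(k/\gamma)^C\tau$. The ideal values satisfy

$$V_{ij}([m])=\alpha_{ij},\qquad V_{ij}(\{u\})+V_{ij}(\{v\})-V_{ij}(\{u,v\})=2\beta^{uv}_{ij}.$$

So line 4 estimates $(\alpha,\beta)/V_0$. In the norm (2), this vector has length $1/V_0\ge1/(2q)$. After rescaling, the total error is at most $(mk/\gamma)^C\tau$. Taking $\tau=\epsilon(\gamma/(mk))^C$ with $C$ large enough gives the stated accuracy and noise tolerance.

Line 3 makes $O(mk^2)$ measurements and line 4 makes $O(m^2k^2)$. Each uses $O(\log\frac{mk}{\gamma\epsilon})$ comparisons. ∎
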